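# The sample complexity of fixed-order classical shadows for every representation of the symmetric group

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework turns group representations into classical shadow protocols by measuring in a non-degenerate eigenbasis of an abelian subgroup. Large irreps of the symmetric group have no such basis, and the framework does not address optimality, adaptivity or joint measurements. We treat all of these for every unitary representation of $S_n$, when the targets are products of at most $r$ transpositions and $r$ is fixed. With single-copy measurements, adaptive or not, the optimal sample complexity at small error $\epsilon$ is $\Theta(h^r/\epsilon^2)$, where $h$ is the side of the largest symmetric hook inside a Young diagram of the representation. An explicit non-adaptive protocol attains it, with a polynomial-size circuit given one controlled use of the group action. With any fixed number $c\ge2$ of copies per measurement, the relevant parameter is the side $\delta$ of the largest square. Up to logarithms, the complexity then lies between $\delta^r/\epsilon^2$ and $\delta^{2r}/\epsilon^4$, and both ends are attained. Thus, at fixed error, if two-copy measurements cannot achieve polylogarithmic sample complexity, no bounded number of copies can.

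## I. Introduction

Classical shadows (CS) record measurements of an unknown state so that expectation values can be predicted afterwards [1]. West *et al.* [2] unified many CS protocols through representation theory. When a representation has a non-degenerate commuting subgroup eigenbasis (NDCSE), they invert the measurement channel in closed form and bound the variance.

The symmetric group marks a limit of that construction. Ref. [2] shows that sufficiently large $S_n$ irreps have no NDCSE, and that the Gelfand–Tsetlin basis need not give a central channel either. Yet permutation operators are important targets. They span the $\mathsf U(d)$-invariant observables of $n$ qudits, including exchange interactions and their correlators. Ref. [2] also proposes extending the representation-theoretic approach to adaptive and multi-copy measurements.

We determine what governs the cost of these observables in every representation of $S_n$. Two features of the Young diagram matter. A large *hook* obstructs single-copy measurements, and we show that it fixes their cost up to a constant. A large *square* obstructs measurements on any bounded number of copies, and it fixes their cost up to logarithms and a quadratic loss. For a typical irrep, a product of $r$ transpositions costs $\Theta(n^{r/2})$ samples at fixed error, whereas measuring swaps along random matchings costs order $n^r$.

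Several ingredients come from earlier work.

- Our protocol moves the $S_n$ irrep into qudits of smaller dimension, as in the random dimension reduction of Lowe and Tan [3].
- For one transposition it then uses the collision estimator familiar from distributed inner product estimation [4]. For longer permutations it projects onto small subspaces, as in Refs. [5, 6].
- Hooks are related to fermions. There we use the commutation index bound of Ref. [7] and the two-copy "mimicking state" method of Ref. [8].
- Our reduction to hypothesis testing follows Ref. [9]. Few-copy limitations for $S_n$ first appeared for the hidden subgroup problem [10], which concerns superexponentially many permutations of full support.

What is new is the matching of upper and lower bounds for all representations. The main new tool is a monogamy inequality for products of transpositions (Lemma 1).

## II. Main results

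Let $R:S_n\to\mathsf U(\mathcal H)$ be a finite-dimensional unitary representation. To exclude a trivial case, we assume that $R((1\,2))$ is not a scalar. We write $V_\lambda$ for the irrep of shape $\lambda$ and $\lambda'$ for the transposed shape. For a state $\rho$, let $p_\lambda$ be its weight on the $\lambda$-isotypic. The length $|\pi|$ is the least number of transpositions whose product is $\pi$.

Throughout, $r\ge1$ is fixed, and constants in $\lesssim$, $O$, $\Omega$ and $\Theta$ depend only on $r$ unless stated otherwise. We assume $0<\epsilon\le2^{-r}/9$.

**Definition 1.** A *$c$-copy protocol* makes arbitrary, adaptively chosen measurements on at most $c$ copies of $\rho$ at a time, and keeps only classical data between measurements. Afterwards it is given any $\pi$ with $|\pi|\le r$. For every $\rho$, it must return $\mathrm{Tr}[\rho R(\pi)]$ to within $\epsilon$ with probability at least $2/3$. The least total number of copies that suffices is $N_c(R)$.

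By taking medians, $O(N_c\log n)$ copies estimate all these observables simultaneously.

**Definition 2.** For a shape $\lambda$, put
$$h(\lambda)=\min(\lambda_1,\lambda_1'),\qquad \delta(\lambda)=\max\{i:\lambda_i\ge i\},\qquad L(\lambda)=\max(\lambda_1,\lambda'_1).$$
Let $h$ and $\delta$ be the maxima of $h(\lambda)$ and $\delta(\lambda)$ over the irreps in $R$.

So $h(\lambda)$ is the largest $k$ for which the hook $(k,1^{k-1})$ fits in $\lambda$, and $\delta(\lambda)$ is the side of the Durfee square.

**Theorem 1.** *For every $n$ and $R$,*
$$N_1(R)=\Theta(h^r/\epsilon^2).$$
*The upper bound is attained by a non-adaptive protocol with unbiased single-shot estimators satisfying*
$$\mathbb E|\hat o_\pi|^2\lesssim\sum_\lambda p_\lambda\,h(\lambda)^{|\pi|}\qquad(|\pi|\le r).\tag{1}$$
*Each measurement can be implemented to precision $\zeta$ with one use of $\sum_\sigma|\sigma\rangle\langle\sigma|\otimes R(\sigma)$ and $\mathrm{poly}(n,\log(1/\zeta))$ further gates.*

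For $r=1$ the protocol is short. Measure $\lambda$, and move the state on $V_\lambda$ into $n$ qudits of dimension $D=h(\lambda)$, with a maximally mixed $\mathsf U(D)$ register. If $\lambda$ has more rows than columns, twist by the sign representation first. Measure every qudit in the computational basis, obtaining $x_1,\dots,x_n$. Then
$$\hat o_{(ij)}=\pm\big((D+1)\,\mathbf 1[x_i=x_j]-1\big),\qquad \mathbb E[\hat o_{(ij)}^2\mid\lambda]\le2D-1,\tag{2}$$
where the sign records the twist.

Joint measurements change the relevant parameter.

**Theorem 2.** *For every $n$, $R$ and $c\ge2$,*
$$\frac{\delta^r}{22^c\,\epsilon^2\log^{3r}(2\delta)}\ \lesssim\ N_c(R)\ \lesssim\ \frac{\delta^{2r}\log n}{\epsilon^4}.\tag{3}$$
*For $r=1$ the logarithm on the left can be omitted. Moreover, for every $d\ge2$ and $n\ge d^{2c+2r}/\epsilon^2$, there is a representation with $\delta=d$ and*
$$N_c(R)\gtrsim\frac{\delta^{2r}}{11^c\,\epsilon^4\log^{3r}n}.\tag{4}$$

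Eq. (4) shows that the upper bound in Eq. (3) is sharp up to logarithms for fixed $c$. Theorem 1 shows the same for the lower bound whenever $h=O(\delta)$. The protocol behind the upper bound uses two copies and a brute-force search, so we claim no time efficiency for it.

For fixed $r$, $c\ge2$ and $\epsilon$, the theorems classify the sequences of representations that admit sample-efficient shadows. *$N_1$ is polylogarithmic in $n$ exactly when $h$ is, and $N_c$ is polylogarithmic exactly when $\delta$ is.*

The few-copy lower bounds rest on the following inequality. Given $m\ge2r$ sites, choose distinct sites $a_1,\dots,a_r$ and disjoint blocks $B_1,\dots,B_r$ of other sites, each of size $t=\lfloor m/r\rfloor-1$. For $J\in B_1\times\dots\times B_r$, let $\pi_J=(a_1\,j_1)\cdots(a_r\,j_r)$.

**Lemma 1.** *Every state $\omega$ on an irrep $V_\lambda$ of $S_m$ satisfies*
$$\sum_J(\mathrm{Tr}\,\omega\pi_J)^2\lesssim\big(L(\lambda)\log^3m\big)^r .$$
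*For $r=1$ the sum is at most $2L(\lambda)$.*

The sum has order $m^r$ terms, while $L(\lambda)$ can be as small as $\sqrt m$. The difficulty for $r>1$ is that $\omega$ may be entangled across the blocks.

## III. Applications

Table I lists consequences of the theorems. Details are in Appendix C.

| Representation | $h$ | $\delta$ | $N_1$ | $N_c$ |
|---|---|---|---|---|
| $V_{(n/2,n/2)}$, $n\ge4$ | $2$ | $2$ | $\Theta(1)$ | $\Theta(1)$ |
| Plancherel-typical irrep | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $\Theta(n^{r/2})$ | $\tilde\Theta(n^{r/2})$ |
| $(\mathbb C^d)^{\otimes n}$, $2\le d\le\sqrt n$ | $d$ | $d$ | $\Theta(d^r)$ | $\tilde\Theta(d^r)$ |
| $V_{(k,1^{k-1})}$, $n=2k-1$ | $k$ | $1$ | $\Theta(n^r)$ | $O(\log n)$ |

*Table I. Sample complexities for fixed $r$, $\epsilon$ and $c\ge2$. Tildes hide logarithms.*

*Irreps without an NDCSE.* Ref. [2] uses $V_{(n/2,n/2)}$ to show that an NDCSE need not exist. This irrep nevertheless has shadows of constant variance. Typical irreps are harder, and polylogarithmic sample complexity for them requires joint measurements on $\Omega(\log n)$ copies. This holds already for the $\binom n2$ transpositions. With unrestricted joint measurements, polylogarithmically many copies do suffice [11].

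*Qudits.* For $n$ qudits of any dimension $d\ge2$, Theorem 1 gives
$$N_1=\Theta\big(\min(d,n)^r/\epsilon^2\big).$$
By comparison, independent Haar-random local measurements give variance of order $d^{2r}$ for $r$ disjoint swaps.

*Hooks.* Here the theorems give an exponential separation between one and two copies. It is the analogue of the fermionic separation in Ref. [8].

*Gram matrices.* Eq. (1) adapts to the state, so it can beat the worst case.

**Corollary 1.** *Let $\psi_1,\dots,\psi_n\in\mathbb C^d$ be unknown pure states. Suppose that each round supplies one copy of each state, and that only classical data are kept between rounds. Then $O(\sqrt n\log n/\epsilon^2)$ rounds estimate all $|\langle\psi_i|\psi_j\rangle|^2$ to within $\epsilon$ with probability $2/3$, for every $d$. If $d$ is sufficiently large in terms of $n$ and $\epsilon$, then $\Omega(\sqrt n/\epsilon^2)$ rounds are necessary.*

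Swap tests need at least $n-1$ rounds just to compare each pair once.

## IV. Discussion

For fixed-order permutation observables, the absence of an NDCSE does not prevent optimal shadows with explicit post-processing. Our measurement uses ancillas and is more general than a group element followed by a basis measurement. It therefore does not decide the question in Ref. [2] about the existence of centralizing bases. Our lower bounds apply to those bases as well.

Three questions remain. First, we do not know the exact few-copy complexity for every shape. For the regular representation at fixed error, we only place it between $\tilde\Omega(n^{r/2})$ and $O(n^r)$. Second, our lower bounds use disjoint transpositions, and other cycle types of the same length may be cheaper. Third, our constants are not optimized for growing $r$.

## Appendix A: Technical preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathrm{tr}$ for the normalized trace. We use Schur–Weyl duality, $(\mathbb C^D)^{\otimes n}=\bigoplus_{\lambda_1'\le D}Q_\lambda\otimes V_\lambda$, freely.

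The Fock space $\mathcal F_m=\Lambda(\mathbb C^m)$ carries the action of $S_m$ that permutes modes. With annihilators $c_j=(\gamma_j+i\gamma_j')/2$, a transposition acts as
$$(j\,k)=1-c_j^\dagger c_j-c_k^\dagger c_k+\tfrac i2(\gamma_j\gamma'_k+\gamma_k\gamma_j').\tag{A1}$$
Majorana monomials are normalized to be Hermitian unitaries.

**Fact 1** [12]. $V_\mu$ occurs in the restriction of $V_\lambda$ exactly when $\mu\subseteq\lambda$. For $a\notin A$, the eigenvalues of $\sum_{j\in A}(a\,j)$ on $V_\lambda$ are contents of boxes of $\lambda$.

**Fact 2** [13]. $V_\lambda$ occurs in $(\mathbb C^d)^{\otimes n}\otimes\mathcal F_n\cong(\mathbb C^{d|d})^{\otimes n}$ exactly when $\delta(\lambda)\le d$. In particular, $\mathcal F_n$ contains only hooks.

**Fact 3** [7, Theorem II.1]. For any state $\omega$ on $\mathcal F_m$, the sum of $(\mathrm{Tr}\,\omega\Gamma)^2$ over Majorana monomials $\Gamma$ of degree $2r$ is $O(m^r)$.

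**Fact 4** [14, Corollary 1.3]. Let $Z_j$ be $d_1\times d_2$ martingale differences with $\|Z_j\|\le A$. Let $V$ be the larger of $\|\sum_j\mathbb E_{j-1}Z_jZ_j^\dagger\|$ and $\|\sum_j\mathbb E_{j-1}Z_j^\dagger Z_j\|$. Then
$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge x,\ V\le v\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Ax/3}\Big).$$

**Lemma 2.** *Let $R_1,R_2$ be representations of $S_m$ such that every irrep of $R_1$ occurs in $R_2$. There is a channel $\mathcal T$ with $\mathrm{Tr}[\mathcal T(\rho)R_2(\pi)]=\mathrm{Tr}[\rho R_1(\pi)]$ for all $\rho,\pi$.*

*Proof.* Measure $\lambda$, discard the multiplicity space, and embed $V_\lambda$ equivariantly in $R_2$. ∎

**Lemma 3.** *Let $A_S^+$ and $A_S^-$ be the symmetrizer and antisymmetrizer of a set $S$ of sites. For a state $\omega$ on any representation of $S_m$,*
$$\Pr[\lambda_1\ge u]\le\sum_{|S|=u}\mathrm{Tr}\,\omega A_S^+,\qquad\Pr[\lambda'_1\ge u]\le\sum_{|S|=u}\mathrm{Tr}\,\omega A_S^-.$$

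*Proof.* The positive operator $\sum_SA_S^+$ is central, so it is a scalar on $V_\lambda$. If $\lambda_1\ge u$, each $A_S^+$ is a nonzero projector there by Fact 1, so the scalar is at least one. The second claim is analogous. ∎

In the regular representation $\mathrm{tr}A_S^\pm=1/u!$. Hence the Plancherel measure satisfies
$$\Pr[L(\lambda)\ge u]\le2(e^2m/u^2)^u,\qquad\mathbb E\,L(\lambda)^r\lesssim m^{r/2}.\tag{A2}$$

**Lemma 4.** *Let $Y_J$ be finitely many Hermitian unitaries commuting with a state $\tau$, with common mean $\eta=\mathrm{Tr}\,\tau Y_J$ and $|\eta|\le1/2$. For $0<a\le1/3$, put $\tau_J=\tau(1+a(Y_J-\eta))$. Suppose that for $1\le s\le c$, every random state $\omega$ with $\mathbb E\omega=\tau^{\otimes s}$ satisfies*
$$\mathbb E_\omega\mathbb E_J(\mathrm{Tr}\,\omega Y_J^{\otimes s})^2\le\beta_s,$$
*where $J$ is uniform. Suppose also that the records of a $c$-copy protocol on $\tau$ and on $\tau_J$ have total variation distance at least $1/4$ for every $J$. Then its number of copies satisfies*
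$$N\ge\big(8\cdot11^c\max_sa^{2s}\beta_s\big)^{-1}.$$

*Proof.* Pad the protocol to $N$ rounds of exactly $c$ copies, and fix the history before one round. To an outcome with POVM element $M$, associate the state
$$\omega=\sqrt{\tau^{\otimes c}}\,M\sqrt{\tau^{\otimes c}}\big/\mathrm{Tr}[M\tau^{\otimes c}].$$
Under $\tau$ these states average to $\tau^{\otimes c}$. The likelihood ratio is
$$1+x=\mathrm{Tr}\big[\omega\,(1+a(Y_J-\eta))^{\otimes c}\big]\ge2^{-c}.$$
Writing $Y_J^T$ for $Y_J$ acting on each copy in $T$, we have
$$x=\sum_{\emptyset\ne T\subseteq[c]}a^{|T|}(1-a\eta)^{c-|T|}\big(\mathrm{Tr}\,\omega Y_J^T-\eta^{|T|}\big).$$
Each last factor is centered, so its mean square, averaged over $J$, is at most $\beta_{|T|}$. Cauchy–Schwarz gives $\mathbb E_J\mathbb Ex^2\le4^c(7/6)^{2c}\max_sa^{2s}\beta_s$.

The relative entropy of this round is $\mathbb E[x-\log(1+x)]\le\mathbb E[x^2/(1+x)]\le2^c\,\mathbb Ex^2$. By the chain rule, the relative entropy of the records, averaged over $J$, is at most $11^cN\max_sa^{2s}\beta_s$. By Pinsker's inequality it is at least $1/8$. ∎

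The distance hypothesis holds for a successful protocol whenever, for each $J$, some target expectation differs by more than $2\epsilon$ between $\tau$ and $\tau_J$.

Finally, mixtures of a $+1$ and a $-1$ eigenvector of $R((1\,2))$ encode a biased coin. So $N_c\gtrsim1/\epsilon^2$ for every $c$. In the lower bounds we may therefore assume that $h$ or $\delta$ exceeds any given constant depending on $r$.

## Appendix B: Proofs of main results

### 1. The upper bound in Theorem 1

*The measurement.* Measure $\lambda$. Let $\nu$ be whichever of $\lambda,\lambda'$ has $h(\lambda)$ rows. If we transpose, we use $V_\lambda\cong V_{\lambda'}\otimes\mathrm{sgn}$ and multiply the final estimate by $\mathrm{sgn}(\pi)$.

Set $b=2r$, $q=\lceil h(\lambda)/b\rceil$ and $D=qb$. Tensor the state on $V_\nu$ with the maximally mixed state on $Q_\nu$. This gives a state $\omega$ on $(\mathbb C^q\otimes\mathbb C^b)^{\otimes n}$ that commutes with every $U^{\otimes n}$, $U\in\mathsf U(D)$. At each site $j$, measure $\mathbb C^q$ in the computational basis and $\mathbb C^b$ in an independent Haar-random basis. Record the outcomes $x_j$ and $|v_j\rangle$.

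*The estimator.* Let $\pi\ne\mathrm{id}$ have support $S$ of size $k\le2r$. The marginal $\omega_S$ commutes with every $U^{\otimes k}$, so it is a linear combination of permutations of $S$. Every $\mathsf U(D)$ irrep with $k$ boxes has dimension at least $\binom Dk$, because each weight with $k$ distinct letters occurs. Each eigenvalue of $\omega_S$ has at least this multiplicity, so
$$\|\omega_S\|\le(k/D)^k.\tag{B1}$$

For $\sigma\in\mathrm{Sym}(S)$, let $\Delta_\sigma$ project onto the strings in $[q]^S$ that are constant on the cycles of $\sigma$. Put $O_\sigma=\Delta_\sigma\otimes\sigma$, with the second factor acting on $(\mathbb C^b)^{\otimes S}$. Let $\sigma_D$ be the permutation of the full qudits. Direct evaluation gives
$$G_{\sigma\xi}:=\mathrm{Tr}[\sigma_D^\dagger O_\xi]=\mathrm{Tr}[O_\sigma^\dagger O_\xi]=\mathrm{Tr}[\Delta_\sigma\Delta_\xi]\;b^{\,k-|\sigma^{-1}\xi|}.$$
The matrix $(\mathrm{Tr}[\Delta_\sigma\Delta_\xi])$ is positive semidefinite. The matrix $(b^{k-|\sigma^{-1}\xi|})$ represents $\prod_{j\le k}\big(b+\sum_{i<j}(i\,j)\big)$ in the regular representation. It is at least the identity by Fact 1, since $b\ge k$. The Schur product theorem therefore gives
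$$G\ge\mathrm{diag}\big(q^{k-|\sigma|}\big).$$

Put $y_\sigma=\mathrm{Tr}[\sigma_D^\dagger\pi_D]=D^{k-|\sigma^{-1}\pi|}$ and $O=\sum_\sigma(G^{-1}y)_\sigma O_\sigma$. Then $O$ and $\pi_D$ have the same inner product with every permutation, so $\mathrm{Tr}\,\omega O=\mathrm{Tr}\,\omega\pi_D$. Since $|\sigma|\le|\pi|+|\sigma^{-1}\pi|$,
$$\|O\|_2^2=y^{\mathsf T}G^{-1}y\le b^k\sum_\sigma D^{k+|\sigma|-2|\sigma^{-1}\pi|}\le b^kk!\,D^{k+|\pi|}.\tag{B2}$$

Write $O=\sum_x|x\rangle\langle x|\otimes O^{(x)}$ and define
$$\hat o_\pi=\mathrm{Tr}\Big[O^{(x_S)}\bigotimes_{j\in S}\big((b+1)|v_j\rangle\langle v_j|-1\big)\Big].$$
The tensor product is the usual unbiased local snapshot [1], so $\hat o_\pi$ is unbiased. Computing it requires only a linear system of size $k!$.

By Cauchy–Schwarz, $|\hat o_\pi|^2\le(2b^2)^k\|O^{(x_S)}\|_2^2$. By Eq. (B1), each $x_S$ has probability at most $(bk/D)^k$. With Eq. (B2), we obtain
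$$\mathbb E|\hat o_\pi|^2\lesssim D^{|\pi|}.\tag{B3}$$
As $D\le b\,h(\lambda)$, averaging over $\lambda$ proves Eq. (1). Chebyshev's inequality gives $N_1\lesssim h^r/\epsilon^2$.

For Eq. (2), an invariant two-qudit state with swap expectation $o$ gives equal outcomes with probability $(1+o)/(D+1)$. Before the sign correction, the estimator has mean $o$ and second moment $1+(D-1)(1+o)\le2D-1$.

*The circuit.* We use generalized phase estimation [16]. Prepare a uniform superposition over $S_n$, apply the controlled action, and apply Beals' Fourier transform [15] to the control. By Schur orthogonality, this places $\lambda$ and the input state of $V_\lambda$ in two control registers. The original $V_\lambda$ is left maximally entangled with a third.

Separately, prepare $\bigotimes_i(e_1\wedge\dots\wedge e_{\nu'_i})$, a highest-weight vector of weight $\nu$, and apply $U^{\otimes n}$ for a Haar-random $U$. Its $Q_\nu$ register is then maximally mixed. Run the same phase estimation on these qudits, with the sign twist if needed. Swap the two registers holding the $V_\lambda$ states, and undo the phase estimation on the qudits. This prepares $\omega$. Since $D=O(n)$, all steps have the stated size. ∎

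### 2. The lower bound in Theorem 1

Take $m=h$. Some diagram of $R$ contains every hook with $m$ boxes. By Facts 1 and 2 and Lemma 2, a protocol for $R$ yields one for $\mathcal F_m$.

Choose $2r$ disjoint blocks of $\lfloor m/2r\rfloor$ modes, and let $J=(j_1,k_1,\dots,j_r,k_r)$ select one mode from each. Apply Lemma 4 with $\tau$ maximally mixed, $Y_J=\prod_l i\gamma_{j_l}\gamma'_{k_l}$ and $a=3\cdot2^r\epsilon$.

By Eq. (A1), the coefficient of $Y_J$ in $\prod_l(j_l\,k_l)$ is $2^{-r}$. The expectation of this permutation thus differs by $3\epsilon$ between $\tau$ and $\tau_J$. Fact 3 gives $\beta_1\lesssim m^{-r}$, so $N_1\gtrsim h^r/\epsilon^2$. ∎

### 3. Proof of Lemma 1

Write $L=L(\lambda)$ and $K(J)=\mathrm{Tr}\,\omega\pi_J\in[-1,1]$.

For $r=1$, apply Fact 1 to the set where $K>0$ and to the set where $K<0$. This gives $\sum_jK(j)^2\le\sum_j|K(j)|\le2L$.

For general $r$, embed $V_\lambda$ in $(\mathbb C^L)^{\otimes m}$. For each unit vector $z$, the operator $\sum_j|z\rangle\langle z|_j$ has eigenvalues at most $\lambda_1\le L$ on the $\lambda$-isotypic. The sum over a subset of sites commutes with this operator and is no larger, so $\omega$ is also supported where that partial sum is at most $L$. Measuring other sites preserves this support condition. Consequently:

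$(*)$ *Conditioned on any measurement outcomes at some sites, the one-site marginals of the remaining sites sum to at most $L\cdot1$.*

*Step 1: spreading the weights.* We use the maximal-link argument familiar from the sunflower lemma [17]. A partial tuple $I$ specifies some of the coordinates of $J$, and $|I|$ is their number. Put $\mu(I)=\sum_{J\supseteq I}K(J)^2$, and choose $I_0$ to maximize $L^{|I|}\mu(I)$. Let $s=r-|I_0|$.

Since $\mu(\emptyset)\le L^{|I_0|}\mu(I_0)$, it suffices to prove
$$\mu(I_0)\lesssim(L\log^3m)^s.\tag{B4}$$
This is immediate if $s=0$. Otherwise, relabel the unspecified blocks as $B_1,\dots,B_s$. From now on $J$ ranges over their product, and $w_J=K(J\cup I_0)$.

For a family $W=(W_J)$ of equally sized matrices, define
$$\mathcal N(W)=\max_I\Big(L^{|I|}\sum_{J\supseteq I}\|W_J\|_2^2\Big)^{1/2}.$$
Maximality of $I_0$ gives $\mathcal N(w)^2=\sum_Jw_J^2=\mu(I_0)$.

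*Step 2: measuring the blocks.* Measure the sites of $B_1,\dots,B_s$ in order, each in an independent Haar-random basis. For outcome $v_j$, put $X_j=(L+1)|v_j\rangle\langle v_j|-1$.

The conditional state of the unmeasured sites, tensored with $X_{j_1}\otimes\dots\otimes X_{j_s}$, is an unbiased estimator of the corresponding marginal of $\omega$. Tracing $X_j$ against the swap $(a\,j)$ leaves $X_j$ acting on $a$. The transpositions specified by $I_0$ contribute a fixed unitary on other sites. Hence
$$\mu(I_0)=\sum_Jw_JK(J\cup I_0)\le\mathbb E\Big\|\sum_Jw_J\,X_{j_1}\otimes\dots\otimes X_{j_s}\Big\|.\tag{B5}$$

*Step 3: the conditional means.* Fix a block, condition on the earlier blocks, and number its sites $1,\dots,t$. Let $\mathbb E_i$ denote expectation given its first $i$ outcomes. For $j>i$, the matrix $\mathbb E_iX_j$ is the conditional state of site $j$. By $(*)$, $\sum_{j>i}\mathbb E_iX_j\le L$.

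Put $\rho_j=\mathbb E_{j-1}X_j$ and $g=\lceil\log_2t\rceil$, and let $\kappa\ge g+1$. We claim that
$$\Big\|\sum_j\rho_j\Big\|\le\kappa^3L\quad\text{except with probability }2gLe^{-\kappa}.\tag{B6}$$

For $0\le l\le g$, divide the block into consecutive intervals of length $2^{g-l}$, the last possibly shorter. Let $i_l(j)$ be the index just before the interval containing $j$, and put $S_l=\sum_j\mathbb E_{i_l(j)}X_j$. Then $S_0\le L$ and $S_g=\sum_j\rho_j$.

For an interval $H$ at level $l$, let $T_H=\sum_{j\in H}\mathbb E_{i_{l+1}(j)}X_j$. Applying $(*)$ to each half gives $0\le T_H\le2L$. This matrix is known by the end of $H$, and its expectation at the start of $H$ is the contribution of $H$ to $S_l$. Thus $S_{l+1}-S_l$ is a sum of martingale differences of norm at most $2L$. Since $T_H^2\le2LT_H$, its variance parameter is at most $2L\|S_l\|$.

Apply Fact 4 with $v=2\kappa L^2(l+1)^2$ and $x=\kappa L(2l+3)$. The exponent is at most $-\kappa$. So the event that $\|S_l\|\le\kappa L(l+1)^2$ but $\|S_{l+1}\|>\kappa L(l+2)^2$ has probability at most $2Le^{-\kappa}$. Summing over $l$ proves Eq. (B6).

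*Step 4: one block.* Let $C_1,\dots,C_t$ be matrices determined by the earlier blocks. Let $M$ be the larger of the norms of their row concatenation and their column concatenation. Since $\rho_j^2\le\rho_j$,
$$\Big\|\sum_jC_j\otimes\rho_j\Big\|\le M\Big\|\sum_j\rho_j\Big\|^{1/2}.$$
Also $\|X_j-\rho_j\|\le2L$, and
$$\mathbb E_{j-1}(X_j-\rho_j)^2\le\mathbb E_{j-1}X_j^2=(L-1)(1+\rho_j)+1\le2L.$$
Apply Fact 4 to $\sum_jC_j\otimes(X_j-\rho_j)$, with $v=2LM^2$ and $A=2L\max_j\|C_j\|$. Together with Eq. (B6), this gives
$$\Big\|\sum_jC_j\otimes X_j\Big\|\lesssim\kappa^{3/2}\Big(\sqrt L\,M+L\max_j\|C_j\|\Big).\tag{B7}$$
If the matrix dimensions are at most $m^{2r}$, the failure probability is at most $m^{O(1)}e^{-\kappa}$.

*Step 5: iteration.* We show by induction on $s$ that, for a deterministic family $W$ and outside the failure events of Eq. (B7),
$$\Big\|\sum_JW_J\otimes X_{j_1}\otimes\dots\otimes X_{j_s}\Big\|\lesssim(\kappa^3L)^{s/2}\,\mathcal N(W).\tag{B8}$$
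For $s=0$ this is $\|W\|\le\|W\|_2$.

For the inductive step, apply Eq. (B7) to the last block. Each $C_j$ is a sum of the same form over $s-1$ blocks, and its coefficients have $\mathcal N\le L^{-1/2}\mathcal N(W)$. The row and column concatenations are also of this form, with concatenated coefficients. Squared Hilbert–Schmidt norms add under concatenation, so those families have $\mathcal N\le\mathcal N(W)$. This proves Eq. (B8).

Starting from $W=w$, the recursion uses Eq. (B7) at most $r(t+2)^r$ times, on matrices of dimension at most $m^{2r}$. Take $\kappa$ to be a sufficiently large multiple of $\log m$, depending on $r$. The total failure probability is then at most $m^{-2r}$. On failure, the norm in Eq. (B5) is still at most $L^s\sum_J|w_J|\le m^{3r/2}\mathcal N(w)$. Therefore
$$\mu(I_0)\lesssim(L\log^3m)^{s/2}\sqrt{\mu(I_0)},$$
which is Eq. (B4). ∎

Convexity extends the lemma to any random state $\omega$ on any representation of $S_m$:
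$$\mathbb E_\omega\mathbb E_J(\mathrm{Tr}\,\omega\pi_J)^2\lesssim\frac{\log^{3r}m}{m^r}\;\mathbb E\,L(\lambda)^r.\tag{B9}$$
Here $\lambda$ is distributed as in the average state $\mathbb E\omega$. For $r=1$ the logarithm is absent.

### 4. The lower bound in Eq. (3)

Take $m=\lfloor\delta^2/16\rfloor$. In the regular representation of $S_m$, let $P$ project onto the shapes with $L(\lambda)\le\delta$. These fit in a $\delta\times\delta$ square, and hence in a diagram of $R$. By Fact 1 and Lemma 2, it suffices to prove the bound on the range of $P$.

Eq. (A2) gives $\mathrm{tr}P\ge1-2^{1-\delta}\ge3/4$. Take $\tau=P/\mathrm{Tr}P$, $Y_J=\pi_J$ and $a=3\epsilon$. The $\pi_J$ are conjugate, so they have a common mean $\eta$. They are traceless in the regular representation, so $|\eta|\le(1-\mathrm{tr}P)/\mathrm{tr}P\le1/3$. The expectation of $\pi_J$ differs between $\tau$ and $\tau_J$ by $a(1-\eta^2)>2\epsilon$.

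Now $Y_J^{\otimes s}$ is the action of $\pi_J$ in the $s$-th tensor power of the regular representation. That power is itself a multiple of the regular representation, and $\tau^{\otimes s}$ is at most $2^s$ times its maximally mixed state. Eqs. (A2) and (B9) give
$$\beta_s\lesssim2^s\,\delta^{-r}\log^{3r}(2\delta),$$
with no logarithm for $r=1$. Lemma 4 completes the proof. ∎

### 5. The upper bound in Eq. (3)

Put $D=b\lceil\delta/b\rceil$ with $b=2r$. By Fact 2 and Lemma 2, map $\rho$ into $(\mathbb C^D)^{\otimes n}\otimes\mathcal F_n$. Then twirl by $U^{\otimes n}\otimes1$, which commutes with $S_n$. Call the resulting invariant state $\omega$.

By Eq. (A1), $\pi$ acts on $\mathcal F_n$ as a combination of at most $16^r$ Majorana monomials $\Gamma$, with coefficients of modulus at most one. It therefore suffices to estimate each
$$z(\omega)=\mathrm{Tr}[\omega\,(\pi_D\otimes\Gamma)]$$
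to within $2\theta$, where $\theta=\epsilon/(2\cdot16^r)$. There are $n^{O(1)}$ such numbers.

Given invariant states $\omega$ and $\omega'$, apply the site measurements of Sec. B.1 to each set of qudits. Also measure the mutually commuting operators $\Gamma\otimes\Gamma$ on the two Fock spaces, with outcomes $f_\Gamma=\pm1$.

The operator $\mathrm{Tr}_{\mathcal F}[\omega(1\otimes\Gamma)]$ is invariant, so it has the same trace against $O$ as against $\pi_D$. Thus $f_\Gamma\,\hat o_\pi\overline{\hat o'_\pi}$ has mean $z(\omega)\overline{z(\omega')}$. The two qudit records are independent, so by Eq. (B3) its second moment is $O(\delta^{2r})$. By median of means, $O(\delta^{2r}\log n/\theta^4)$ repetitions estimate all these products to within $\theta^2$ with probability $5/6$.

We finish with the mimicking-state method of Ref. [8]. First take $\omega'=\omega$ and estimate every $|z(\omega)|^2$. Then search for a known invariant state $\omega'$ whose values $|z(\omega')|^2$ match all these estimates to within $\theta^2$. On success one exists, namely $\omega$. Run the procedure again on $\omega$ and prepared copies of $\omega'$.

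If $|z(\omega')|\ge\theta$, dividing the new estimate by $\overline{z(\omega')}$ gives $z(\omega)$ to within $\theta$. Otherwise $|z(\omega)|^2\le3\theta^2$, and we output zero. ∎

### 6. Proof of Eq. (4)

Take $R=(\mathbb C^d)^{\otimes n}\otimes\mathcal F_n$, which has $\delta=d$ by Fact 2. Use the permutations $\pi_J$ of Lemma 1 with $m=n$. Let $\tau$ be maximally mixed, and put
$$\Gamma_J=\prod_li\gamma_{a_l}\gamma'_{j_l},\qquad Y_J=(\pi_J)_d\otimes\Gamma_J,\qquad a=3\cdot2^r\epsilon.$$
Then $\eta=0$ and $\mathrm{tr}[Y_JR(\pi_J)]=2^{-r}$, so the target expectations differ by $3\epsilon$.

*Odd $s$.* Fix $j_2,\dots,j_r$. Expand $(a_1\,j)^{\otimes s}=d^{-s}\sum_WW_{a_1}\otimes W_j^\dagger$ over the $d^{2s}$ Weyl operators. For fixed $W$, the resulting unitary terms $Z_j$ of $Y_J^{\otimes s}$ obey $Z_j^\dagger Z_k=-Z_kZ_j^\dagger$ for $j\ne k$. Indeed, their qudit parts commute and their fermionic parts anticommute.

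Let $z_j=\mathrm{Tr}\,\omega Z_j$ and $T=\sum_j\bar z_jZ_j$. Then $T^\dagger T+TT^\dagger=2\sum_j|z_j|^2$, while $\mathrm{Tr}\,\omega T=\sum_j|z_j|^2$. Hence $\sum_j|z_j|^2\le2$. The triangle inequality over $W$ gives $\beta_s\le2d^{2s}/t$.

*Even $s$.* The operators $\Gamma_J^{\otimes s}$ commute. Measuring them and using convexity reduces the bound to Eq. (B9), with average state maximally mixed on $(\mathbb C^{d^s})^{\otimes n}$. There $\lambda_1'\le d^s$, and for $|S|=u\ge d^s$,
$$\mathrm{tr}A_S^+=\binom{d^s+u-1}{u}d^{-su}\le(4/d^s)^u.$$
Lemma 3 gives $\Pr[\lambda_1\ge u]\le(4en/(ud^s))^u$. Since $n\ge d^{2s}$, it follows that $\mathbb EL(\lambda)^r\lesssim(n/d^s)^r$. Thus $\beta_s\lesssim d^{-2r}\log^{3r}n$.

Combining the two cases and using $n\ge d^{2c+2r}/\epsilon^2$,
$$\max_sa^{2s}\beta_s\lesssim\frac{\epsilon^2d^{2c}}n+\frac{\epsilon^4\log^{3r}n}{d^{2r}}\lesssim\frac{\epsilon^4\log^{3r}n}{d^{2r}}.$$
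Lemma 4 gives Eq. (4). ∎

## Appendix C: Details of applications

### 1. The parameters in Table I

For $(\mathbb C^d)^{\otimes n}$, Schur–Weyl duality gives $h=\min(d,\lfloor(n+1)/2\rfloor)$ and $\delta=\min(d,\lfloor\sqrt n\rfloor)$.

For a Plancherel-random shape, Eq. (A2) gives $L(\lambda)\le4\sqrt n$ with probability tending to one. Every diagram is covered by its first $\delta(\lambda)$ rows and columns, so $n\le2\delta(\lambda)L(\lambda)$. Hence $\sqrt n/8\le\delta\le h\le4\sqrt n$ on this event. The other rows are immediate.

### 2. Proof of Corollary 1

For a pure product state and $|S|=u$, the expectation of $A_S^-$ is the Gram determinant of the states in $S$, divided by $u!$. It is thus at most $1/u!$, and Lemma 3 gives $\mathbb E\lambda_1'=O(\sqrt n)$. Eq. (2) and median of means prove the upper bound.

For the lower bound, let $\Psi_0$ be the density matrix of a product of $n$ orthonormal vectors. For $j\ge2$, define $\Psi_j$ likewise, except that $|\langle\psi_1|\psi_j\rangle|^2=a=3\epsilon$. Rotate all vectors by one Haar-random unitary, which stays the same in all $N$ rounds.

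We may assume $N\le\sqrt n/\epsilon^2$. Let $d\to\infty$ with $n$ and $\epsilon$ fixed. The constants in the $O(1/d)$ terms below depend only on these two parameters. The Gram matrix of the permutation operators is $d^{nN}(1+O(1/d))$, so the averaged input is
$$d^{-nN}\sum_{\sigma\in S_{nN}}\big(\mathrm{Tr}[\sigma^{-1}\Psi^{\otimes N}]+O(1/d)\big)\,\sigma .$$

We use the partial-transpose argument of Ref. [18]. The operator $M$ of any event in the protocol is separable across rounds, and so is $1-M$. The partial transpose of $M$ on one round therefore has norm at most one. If $\sigma$ moves $k\ge1$ sites out of that round, its partial transpose has trace norm $d^{nN-k}$. Such permutations contribute only $O(1/d)$ to the probability of the event.

The remaining permutations give $\tau^{\otimes N}$ for $\Psi_0$, where $\tau$ is maximally mixed, and $(\tau(1+a\,(1\,j)))^{\otimes N}$ for $\Psi_j$. Up to $O(1/d)$, these are the inputs of Lemma 4 with $Y_j=(1\,j)$ and $\eta=1/d$. A successful protocol distinguishes them with total variation distance at least $1/3-O(1/d)\ge1/4$.

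Finally, $\mathrm{tr}A_S^\pm\to1/|S|!$ as $d\to\infty$, so Lemma 3 gives $\mathbb EL(\lambda)=O(\sqrt n)$. Eq. (B9) with $r=1$ gives $\beta_1=O(n^{-1/2})$, and Lemma 4 gives $N=\Omega(\sqrt n/\epsilon^2)$. ∎
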